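# Sharp Width–Depth–Height Rates for Approximating Analytic Functions by Height-Augmented ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how width $W$, depth $K$ and height $H$ trade against each other when ReLU networks with intra-layer links approximate analytic functions. On $[0,1]^d$ with $d\ge3$, we construct networks with error $2^{-cR}$, where
$$R=\min\left\{KH\log 2W,\ \left(W^2K^2H^3\log 2W\right)^{1/(d+1)}\right\}.$$
Thus height enters with exponent three, while width and depth enter with exponent two. The order of $R$ is optimal when $W$ is bounded or at least a fixed positive power of $KH$, and is optimal up to a logarithmic factor otherwise. The same holds in the Gaussian space $L^2(\mathbb R^d,\gamma_d)$ for $d\ge2$, with $2d+1$ in place of $d+1$. In lower dimensions we lose at most an arbitrarily small power of $R$. These results improve all three theorems of Li, Fan and Zeng on analytic functions.

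**Keywords:** ReLU networks, intra-layer links, analytic functions, optimal approximation rates.

## 1. Introduction

A basic task of neural network approximation theory is to find the best accuracy that a given architecture can guarantee on a given function class. The state of this problem depends on the class.

- *Finite smoothness.* Bit extraction gives the rate $(W^2K^2\log W)^{-s/d}$ for $s$-smooth functions and ordinary networks of width $W$ and depth $K$. This was developed in [8, 9, 10] and completed by Nagler [12].
- *Analytic functions on a cube.* For error $2^{-N}$, E and Wang [3] use fixed width and depth $O(N^{2d})$. Opschoor, Schwab and Zech [4] use $O(N^{d+1})$ weights. Lai, Sun and Wang [5] obtain rates $W^{-cK^\tau}$, with $\tau$ ranging from $1/(d+2)$ at fixed width to $1$ at width about $K^d$. Their lower bound $cW^{-2K}$ nearly matches in the latter case.
- *Analytic functions under the Gaussian measure.* Schwab and Zech [6] reach error $\exp(-cN^{1/3})$ with depth $O(N\log^2N)$.

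Fan et al. [2] added a third dimension, the height, by linking neurons inside a layer. With depth and height $O(N)$, Li, Fan and Zeng [1] obtain error $2^{-cN}$ on the cube at width $O(N^{d-1})$. In the Gaussian space they obtain error $2^{-c\sqrt N}$ at width $O(N^{d+1})$. They treat one shape for each class and give no lower bound. This leaves two questions: 1) *what is the best error for a given width, depth and height?* and 2) *is height worth more than the other two dimensions?*

Our contributions are as follows; see also Table 1.

- **A rate for all shapes.** The error is governed by $W^2K^2H^3\log 2W$ and $KH\log2W$ (Theorems 3.8 and 3.11). No relation among $W$, $K$ and $H$ is assumed.
- **Optimality.** We prove lower bounds for arbitrary real weights (Theorem 4.1). In particular, for $d\ge3$ the least number of neurons giving error $2^{-N}$ on the cube has exact order $N^{(d+1)/3}$. The architecture of [1] has about $N^{d+1}$ neurons.

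| Target | Result | Width | Depth | Height | Error |
|---|---|---|---|---|---|
| Cube | [3] | $1$ | $N^{2d}$ | $1$ | $2^{-N}$ |
| | [5] | $1$ | $N^{d+2}$ | $1$ | $2^{-N}$ |
| | [1] | $N^{d-1}$ | $N$ | $N$ | $2^{-N}$ |
| | Theorem 3.8 | $1+N^{(d-4)/2}/\sqrt{\log N}$ | $N$ | $N$ | $2^{-N}$ |
| | Theorem 3.8, $d\ge3$ | $1$ | $1$ | $N^{(d+1)/3}$ | $2^{-N}$ |
| Gaussian | [1] | $N^{d+1}$ | $N$ | $N$ | $2^{-c\sqrt N}$ |
| | Theorem 3.11 | $1+N^{d-2}/\sqrt{\log N}$ | $N$ | $N$ | $2^{-N}$ |
| | Theorem 3.11, $d\ge2$ | $1$ | $1$ | $N^{(2d+1)/3}$ | $2^{-N}$ |

*Table 1. Sizes up to constant factors. The rows for [1] follow its Table 1.*

The sawtooth construction spends about $N$ neurons on each product. Our main tool multiplies many real numbers by the same $N$-bit integer at a constant cost per product. It combines Toom's multiplication by interpolation [16] with a limiting argument of the kind used for border rank [17]. We also borrow the splitting of monomials of Paterson and Stockmeyer [18], bit extraction [8, 10, 13], and median smoothing [9, 11]. The price is that our networks have very large weights and dense intra-layer links, whereas the links in [1] are sparse.

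## 2. Notation and Definition

We use the following conventions.

- Logarithms have base $2$, $\sigma(t)=\max\{t,0\}$, and $[a]=\{0,\dots,a-1\}$. An integer *of length* $r$ is an element of $[2^r]$.
- $|\boldsymbol x|$ is the Euclidean norm, $|\boldsymbol x|_p$ is the $\ell^p$ norm, and $\gamma_d$ is the standard Gaussian measure.
- Unless stated otherwise, constants depend only on $d$ and the parameters $\varrho,\eta$ introduced below.

**Definition 2.1 (3D networks [1, 2]).** A network in $\mathcal N_{W,K,H}$ has $K$ hidden layers, each consisting of $H$ floors of $W$ neurons. A neuron applies $\sigma$ to an affine function of the previous layer and of the lower floors of its own layer. For the first layer, the previous layer is the input. The output is an affine function of the last layer.

**Definition 2.2 (Analytic classes).** Let $\varrho>0$. The class $\mathcal A_\varrho(B)$ consists of the real functions on $[0,B]^d$ that extend holomorphically, with modulus at most $1$, to
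$$\{\boldsymbol z\in\mathbb C^d:\operatorname{dist}(z_i,[0,B])<\varrho\text{ for all }i\}.$$
We write $\mathcal A_\varrho=\mathcal A_\varrho(1)$. The class $\mathcal G_\varrho$ consists of the real functions on $\mathbb R^d$ that extend holomorphically to the strip $|\boldsymbol y|_\infty<\varrho$ with
$$|f(\boldsymbol x+\mathrm i\boldsymbol y)|\le\exp\left(|\boldsymbol x|^2/4-\varrho|\boldsymbol x|_1/2\right).$$

These classes cover Main Results 1–3 of [1]. A power series with $\sum|a_{\boldsymbol j}|\le1$ on $[0,1-\delta]^d$ lies in $\mathcal A_{\delta/(1-\delta)}$ after rescaling. A function holomorphic near the cube is a multiple of an element of some $\mathcal A_\varrho$. A function satisfying the growth condition of [1] on a strip is a multiple of an element of some $\mathcal G_\varrho$.

The worst-case errors of $\mathcal N_{W,K,H}$ are
$$E_{\rm cube}=\sup_{f\in\mathcal A_\varrho}\inf_{\Phi\in\mathcal N_{W,K,H}}\|f-\Phi\|_{L^\infty([0,1]^d)},\qquad E_{\rm Gauss}=\sup_{f\in\mathcal G_\varrho}\inf_{\Phi\in\mathcal N_{W,K,H}}\|f-\Phi\|_{L^2(\gamma_d)}.$$
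We compare them with
$$R_\kappa=\min\left\{KH\log2W,\ (W^2K^2H^3\log2W)^{1/\kappa}\right\}.$$

**Definition 2.3 (Programs).** A *program of cost* $(w,M,T)$ has $w$ processors and $M$ real registers, and runs for $T$ steps. Initially $d$ registers hold the input and the others hold $0$. In each step, at most $w$ prescribed registers are overwritten simultaneously. Each receives a value $\ell$ or $\sigma(\ell)$, where $\ell$ is a prescribed affine function of all registers. The output is the final value of one register. Cost $O(w,M,T)$ means cost $(O(w),O(M),O(T))$.

All loops and recursions below are unrolled, so each instruction has its own constants.

## 3. Approximation of Analytic Functions

Section 3.1 turns programs into networks and provides elementary arithmetic. Section 3.2 evaluates large trilinear forms. Sections 3.3 and 3.4 apply this to the cube and to the Gaussian space.

### 3.1. Arithmetic with 3D Networks

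**Lemma 3.1.** *Let $A\ge1$ be an integer. A program with at most $AW$ processors, $M\le WH/(32A)$ registers and at most $KH/(4A)$ steps computes a function in $\mathcal N_{W,K,H}$.*

*Proof.* Number the floors $1,\dots,KH$, with the input on floor $0$ and the output on floor $KH+1$. Every floor can read the $H$ floors before it. A real value $t$ is stored by the two neurons $\sigma(t)$ and $\sigma(-t)$. After the program ends, we continue it with idle steps.

If $2M\le W$, use one floor per step to store all registers.

Otherwise $H>16A$. Use a block of $4A$ floors per step. The block stores the newly written values and the current values of $AW$ registers taken in cyclic order. Every value needed in a step is then stored in one of the preceding $\lceil M/(AW)\rceil$ blocks, or is an initial value and fewer blocks than that have passed. The distance to it is at most
$$4A\left(\lceil M/(AW)\rceil+1\right)\le 4M/W+8A\le H$$
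floors. The same bound applies to the output. ∎

Our subroutines will be run on a fixed finite set of inputs. Let $y,z$ be affine functions of the registers with $0\le y<2^r$, and let $y_i$ be the binary digits of $\lfloor y\rfloor$. A *word operation of length $r$* computes one of
$$\lfloor y\rfloor,\qquad \lfloor y\rfloor z,\qquad z\prod_{i<r}\lambda_{i,y_i},$$
where $\lambda_{i,0},\lambda_{i,1}$ are real constants. The third type includes $z\mapsto\lambda^{\lfloor y\rfloor}z$. One operation of the first type extracts the leading base-$2^r$ digit of a longer number. We call subtracting that digit off *peeling*.

**Lemma 3.2.** *On a finite set of inputs, for every integer $v\ge1$, a word operation of length $r$ can be performed exactly at additional cost $O(v,v,1+r/\log2v)$.*

*Proof.* Only finitely many values occur. So for large $a$, any affine $\ell$ and any bit $\chi$, we have
$$\mathbf 1[\ell\ge0]=\sigma(a\ell+1)-\sigma(a\ell),\qquad \chi z=\sigma(z-a(1-\chi))-\sigma(-z-a(1-\chi)).\tag{1}$$
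Put $b=\lfloor\log2v\rfloor$. If $0\le y<2^{b(i+1)}$ and $t=\lfloor y/2^{bi}\rfloor$, then for any function $\varphi$,
$$\varphi(t)z=\varphi(0)z+\sum_{k=1}^{2^b-1}\big(\varphi(k)-\varphi(k-1)\big)\mathbf 1[y\ge k2^{bi}]\,z.$$
Thus $t$ and $\varphi(t)z$ cost $O(v,v,1)$, and $t$ needs only the comparisons. Replace $y$ by $y-t2^{bi}$ and repeat, $\lceil r/b\rceil$ times in all. For the first two operations, accumulate $t2^{bi}$ or $t2^{bi}z$. For the third, multiply $z$ by the factors belonging to the digits of $t$. ∎

For integers $1\le B\le n$, let $\Gamma=2^{-n}\mathbb Z^d\cap[0,B)^d$. The median argument of [9, 11] passes from $\Gamma$ to all inputs.

**Lemma 3.3.** *Let $w\le M$ and $n\le T\log2w$. Suppose a program of cost $O(w,M,T)$ computes $\Psi$ on $\Gamma$. Then there is a program of cost $O(w,M,T)$ whose output at each $\boldsymbol x\in\mathbb R^d$ lies in the convex hull of*
$$\{\Psi(\boldsymbol x'):\boldsymbol x'\in\Gamma,\ |\boldsymbol x'-\bar{\boldsymbol x}|_\infty\le2^{1-n}\},$$
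*where $\bar{\boldsymbol x}$ is the point of $[0,B]^d$ nearest to $\boldsymbol x$.*

*Proof.* Compute $\bar x_i=\sigma(x_i)-\sigma(x_i-B)$ and put $a=2d+1$. For $k=1,\dots,a$, run the floor routine of Lemma 3.2 on each $\sigma(2^n\bar x_i-k/a)$, using this value of $a$ in the comparisons (1). The routine compares only with integers. It is therefore exact unless the fractional part exceeds $1-1/a$, which happens for at most one $k$ per coordinate.

Hence at least $d+1$ values of $k$ yield, after division by $2^n$, a point $\boldsymbol x'$ as in the statement. Run the given program on all $2d+1$ resulting vectors and output the median, which takes a constant number of maxima and minima. ∎

### 3.2. Approximation of Products and Trilinear Forms

Fix an integer $\mu\ge1$. The next notion replaces long multipliers by short ones, in a way that respects products of up to $\mu$ factors.

**Definition 3.4.** Maps $\phi_1,\dots,\phi_p:[2^r]\to[2^{r'}]$ form a *reduction* from length $r$ to length $r'$, with *batch* $b$ and $p$ *branches*, if the following holds. For every $\varepsilon>0$ there are $\boldsymbol\alpha_l,\boldsymbol\beta_l\in\mathbb R^b$ with
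$$\Big\|\sum_{l=1}^p\phi_l(y_1)\cdots\phi_l(y_k)\,\boldsymbol\alpha_l\boldsymbol\beta_l^{\mathsf T}-y_1\cdots y_k\,I_b\Big\|\le\varepsilon\tag{2}$$
for all $0\le k\le\mu$ and all $y_1,\dots,y_k\in[2^r]$.

**Lemma 3.5.** *Let $g,b\ge2$, $p=b+\mu g$ and $\tau=2^{\lceil r/g\rceil}$. For $y\in[2^r]$, let $Y_y$ be the polynomial of degree less than $g$ with coefficients in $[\tau]$ and $Y_y(\tau)=y$. Then $\phi_l(y)=Y_y(l)$, $1\le l\le p$, is a reduction with batch $b$ to length $\lceil r/g\rceil+\lceil g\log p\rceil$.*

*Proof.* The length bound follows from $0\le Y_y(l)<\tau p^g$.

Choose distinct reals $\tau_1,\dots,\tau_b$ with Lagrange basis $Q_1,\dots,Q_b$. Let $L_1,\dots,L_p$ be the Lagrange basis of the nodes $1,\dots,p$. Set
$$\boldsymbol\alpha_l=(L_l(\tau_i))_{i\le b},\qquad\boldsymbol\beta_l=(Q_j(l))_{j\le b}.$$
For $G=Y_{y_1}\cdots Y_{y_k}$, the polynomial $GQ_j$ has degree less than $p$. Hence
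$$\sum_lG(l)Q_j(l)L_l(\tau_i)=G(\tau_i)Q_j(\tau_i)=G(\tau_i)\delta_{ij}.$$
So the sum in (2) equals $\operatorname{diag}(G(\tau_1),\dots,G(\tau_b))$. There are finitely many $G$, and $G(\tau)=y_1\cdots y_k$. It suffices to take all $\tau_i$ close to $\tau$. ∎

Reductions can be composed: use the maps $\phi'_{l'}\circ\phi_l$ and the vectors $\boldsymbol\alpha_l\otimes\boldsymbol\alpha'_{l'}$ and $\boldsymbol\beta_l\otimes\boldsymbol\beta'_{l'}$. To obtain (2), fix the first family of vectors, choose the second with a sufficiently small error, and sum first over $l'$. Under composition, batches multiply and so do the numbers of branches.

**Lemma 3.6.** *There is $r_*=r_*(\mu)$ such that every length $r$ has a reduction to length $r_*$ whose batch is a power of two $b\le r^4$, with at most $2b$ branches. It is a composition of reductions from Lemma 3.5, each of which at least halves the length.*

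*Proof.* For $r\le r_*$ use the identity. Otherwise apply Lemma 3.5 with a power of two $g\in[r^{1/3},2r^{1/3})$ and batch $g^2$. If $r_*$ is large, this batch is at most $r$ and the new length is at most $r^{3/4}\le r/2$. The ratio of branches to batch is at most $1+\mu r^{-1/3}$.

Repeat until the length is at most $r_*$. The total batch is at most $r^{1+3/4+9/16+\cdots}=r^4$. The total ratio is at most $\exp(5\mu r_*^{-1/3})$, which is at most $2$ for large $r_*$. ∎

The next lemma is the core of the construction. A program of cost $(w,M,T)$ contains about $wMT$ constants. The lemma evaluates a form with exactly that many coefficients, although its variables are long integers.

**Lemma 3.7.** *Let $0<\eta<1$ and let $n$ be sufficiently large. Let $w,M,T$ and $r_0\asymp n$ be powers of two with*
$$w\le M\le wT\le n^{O(1)},\qquad n\le T\log2w,\qquad n^{1+\eta}\le wT.$$
*Put $S=wT/M$. Then $S$, $M$, $M$ can be written as products of powers of two, with a constant total number $\mu$ of terms not depending on $r_0$, so that the following holds on every finite set of inputs.*

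*Let $\boldsymbol s\in\mathbb R^S$ and $\boldsymbol u,\boldsymbol v\in\mathbb R^M$ be Kronecker products of vectors of these dimensions, called factors. Suppose each entry of each factor is an integer of length $r_0$, obtained from the input by $O(1)$ word operations of length $O(n)$. Then, for any constant real $M\times M$ matrices $\Theta_k$, the form*
$$F=\sum_{k\in[S]}s_k\,\boldsymbol u^{\mathsf T}\Theta_k\boldsymbol v$$
*can be computed to any prescribed accuracy at cost $O(w,M,T)$.*

*Proof.* **Parameters.** Let $m$ be the largest power of two with $m^{78}\le n^\eta$, and put $J=m^{13}$. Then $wT\ge nJ^6$. All nontrivial factors will have dimension $m$, except for at most four of dimension at most $m^{12}$. Since $SM^2\le n^{O(1)}$, their number is bounded by a constant $\mu$. Add factors of dimension one to make it exactly $\mu$. Together the factors have at most $J$ entries.

We will use the following bound.

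(a) *Any $J^2$ independent word operations of length $O(r)$ take $O(1+rT/n)$ steps, with $O(w)$ processors and working registers.*

Indeed, if $w\ge J^4$, run them in parallel with $v=\lfloor\sqrt w\rfloor$ in Lemma 3.2, and use $1/\log2w\le T/n$. If $w<J^4$, run them one after another and use $J^2\le T/n$. Note also that $mT/n\ge m/\log2w\ge\log n$.

Put $r_j=r_0(2/m)^j$, and let $h_*$ be the first index with $r_{h_*}<m^3$. Then
$$h_*=O(1),\qquad r_{h_*}\ge m^2,\qquad m^jr_j=O(n)\quad(j\le h_*).$$
For $j<h_*$, *stage $j$* is the reduction of Lemma 3.5 with $g=b=m$. It goes from length $r_j$ to length $r_{j+1}$ and has $(\mu+1)m$ branches. *Stage $h_*$* is the reduction of Lemma 3.6 from $r_{h_*}$ to $r_*$, with batch $b_*\le m^{12}$. The composition of stages $j,\dots,h_*$ has batch
$$b_j=m^{h_*-j}b_*\le Jr_j$$
and $O(b_j)$ branches.

(b) *Given $J$ integers of length $r_j$, their images under all maps of stage $j$ take $O(r_jT/n)$ steps and $O(w+J^2)$ registers.*

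Indeed, the coefficients of $Y_y$ are $\lfloor y/\tau^i\rfloor-\tau\lfloor y/\tau^{i+1}\rfloor$. So each use of Lemma 3.5 needs at most $J^2$ independent floors, followed by at most $J^2$ affine combinations. A stage has $O(\log n)$ such uses, whose lengths sum to $O(r_j)$. Now apply (a).

**The recursion.** Suppose the entries have length $r_j$, and the first factor $\boldsymbol t$ of $\boldsymbol s$ has dimension equal to the batch of stage $j$. Let $\boldsymbol y$ list the entries of all other factors. Then $F=\boldsymbol t^{\mathsf T}\boldsymbol F(\boldsymbol y)$, where $\boldsymbol F$ is a vector of polynomials of degree at most $\mu$. Applying (2) to each monomial gives, to any accuracy,
$$F\approx\sum_l(\boldsymbol t^{\mathsf T}\boldsymbol\alpha_l)\,F_l(\phi_l(\boldsymbol y)),\qquad F_l=\boldsymbol\beta_l^{\mathsf T}\boldsymbol F.\tag{3}$$
Here $\phi_l$ acts entrywise. Each $F_l$ is a form of the same type, with new constant matrices and one factor fewer, and it is evaluated at shorter integers.

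Iterating (3) gives a tree of constant depth with $O(m^j)$ nodes at depth $j\le h_*$. We traverse it depth first. At each node we first fix $\boldsymbol\alpha_l,\boldsymbol\beta_l$ and then prescribe a sufficient accuracy for the children. The accuracy affects only the constants in the instructions, not the cost. We distinguish two cases according to the available memory.

**Case 1: $M\ge J^2$.** Let $h\le h_*$ be maximal with $m^h\le S$. Take all factors of dimension at most $m$, with the first $h$ factors of $\boldsymbol s$ of dimension $m$. Expand the tree to depth $h$. We claim that
$$Jb_h\le M.\tag{4}$$
If $h=h_*$, this follows from $b_*\le J$. Otherwise $S<m^{h+1}$, so $r_h=O(nm/S)=O(mM/J^6)$ and $Jb_h\le J^2r_h\le M$.

By (a), the entries at the root take $O(T)$ steps. An inner node at depth $j$ prepares the entries of its children by (b). It combines their values as $\sum_it_i\big(\sum_l\alpha_{l,i}F_l\big)$, with $m$ word operations. It thus uses $O(r_jT/n)$ steps and $O(M)$ registers, and all inner nodes together take $O(T)$ steps.

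It remains to evaluate each leaf in $O(T/m^h)$ steps. First compute the images of its entries under all maps $\phi_l$ of the composition of stages $h,\dots,h_*$. By (4), they fit into $O(M)$ registers. By (b), the number of steps is
$$\sum_{j=h}^{h_*}O(m^{j-h}r_jT/n)=O(T/m^h).$$
For an entry $y$ and a vector $\boldsymbol z$ of $b_h$ register values, (2) now gives
$$y\boldsymbol z\approx\sum_l\phi_l(y)\,(\boldsymbol\beta_l^{\mathsf T}\boldsymbol z)\,\boldsymbol\alpha_l.$$
This needs $O(b_h)$ independent word operations of the constant length $r_*$, followed by $b_h$ affine combinations.

A factor of $\boldsymbol u$ or $\boldsymbol v$ divides the $M$ coordinates into classes that share an entry. The class size is a power of two and is at least $M/m\ge b_h$. Therefore a vector in $\mathbb R^M$ can be multiplied coordinatewise by $\boldsymbol u$ or $\boldsymbol v$ in $O(1)$ rounds of $O(M)$ independent instructions, that is, in $O(M/w)$ steps. The same holds for multiplication by $s_k$, which is a product of $O(1)$ entries.

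Obtain $\boldsymbol v$ in this way from the all-ones vector. For each of the $S/m^h$ indices $k$ of the leaf, compute $\Theta_k\boldsymbol v$ by $M$ affine instructions. Multiply it by $\boldsymbol u$ and by $s_k$, and add its coordinates to an accumulator. This takes $O(SM/(wm^h))=O(T/m^h)$ steps, as required.

**Case 2: $M<J^2$.** Now $T\ge nJ^4$ and $S\ge nJ^4\ge b_0$. Give the first $h_*$ factors of $\boldsymbol s$ dimension $m$ and the next one dimension $b_*$. Expand the tree through all stages. It has $O(b_0)=O(nJ)$ leaves.

An inner node at depth $j$ keeps its entries as the base-$2^{r_j}$ digits of one register. With $O(1)$ processors and registers, an entry can be read in $O(Jr_j)$ steps. Its image under one map $\phi_l$ takes $O(r_j)$ steps by peeling digits, and appending that image to another register is affine. So preparing one child and adding its term of (3) to an accumulator take $O(J^2r_j)$ steps. A node has at most $J$ children. Hence all inner nodes, including the computation of the root entries, take $O(nJ^3)$ steps.

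At a leaf the entries have constant length. In $O(MJ)=O(J^3)$ steps, write out $\boldsymbol u$ and $\boldsymbol v$ in $2M$ registers, and pack each remaining factor of $\boldsymbol s$ into its own register. Over all leaves this takes $O(nJ^4)=O(T)$ steps.

Run through the $S/b_0$ indices $k$ of the leaf by nested loops, each peeling entries from a copy of its factor. This produces each $s_k$ in $O(1)$ steps. Since $s_k$ and the $u_i$ have constant length, the term $s_k\sum_iu_i(\Theta_k\boldsymbol v)_i$ takes $O(M/w)$ steps. Over all leaves the total is $O(SM/w)=O(T)$. ∎

### 3.3. Approximation of Analytic Functions on the Cube

**Theorem 3.8 (Main Result 1).** *Let $d\ge1$, $\varrho>0$ and $0<\eta<1$. There are $c,C>0$ such that, whenever $WH\ge C$ and $KH\ge C$,*
$$E_{\rm cube}\le C\,2^{-c\min\{R_{d+1},\,(WKH)^{1-\eta}\}}.$$
*In particular, $E_{\rm cube}\le C\,2^{-cR_{d+1}}$ for $d\ge3$.*

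The second statement follows by taking $\eta=1/4$, because $R_\kappa\le(WKH)^{3/4}$ for $\kappa\ge4$. In every dimension the minimum is at least $R_{d+1}^{1-\eta}$, because $R_\kappa\le WKH$. At the depth and height $O(N)$ used in [1], width $1$ already gives error $2^{-N}$ for all $d\le4$.

The rate has a simple reading. The network has about $W^2KH^2$ weights, and we use about $KH\log2W$ binary digits of each. An analytic function needs about $N^{d+1}$ digits for accuracy $2^{-N}$.

For the proof we expand in exponentials, since multiplication by an exponential is a word operation.

**Lemma 3.9.** *For each $n\ge1$ there is a power of two $D=O(n)$ such that every $f\in\mathcal A_\varrho$ is within $2^{-n}$ on $[0,1]^d$ of a sum $\sum_{\boldsymbol j\in[D]^d}c_{\boldsymbol j}2^{\boldsymbol j\cdot\boldsymbol x}$ with real coefficients and $\sum|c_{\boldsymbol j}|\le2^{O(n)}$.*

*Proof.* Substitute $\xi_i=2\cdot2^{x_i}-3\in[-1,1]$. In these variables, $f$ is holomorphic and bounded by $1$ on a product of Bernstein ellipses with some parameter $\rho=\rho(\varrho)>1$. By Cauchy's estimate, its Chebyshev coefficients are at most $2^d\rho^{-|\boldsymbol j|_1}$ in modulus. Truncation to $[D]^d$ therefore has error $O(\rho^{-D})$. By the three-term recurrence, the coefficients of the Chebyshev polynomial $T_k(2z-3)$ in powers of $z$ have absolute sum at most $11^k$. ∎

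We treat larger cubes at the same time, for use in Section 3.4.

**Lemma 3.10.** *Let $B\le n$ be a power of two, and let $w\le M\le wT$ be positive integers with*
$$n\le T\log2w,\qquad B^dn^{d+1}\le wMT^2\log2w,\qquad n^{1+\eta}\le wT.\tag{5}$$
*Then every $f\in\mathcal A_\varrho(B)$ can be computed on $\Gamma$ with error $O(2^{-n})$ at cost $O(w,M,T)$.*

*Proof.* Round $w,M,T$ up to powers of two; the hypotheses persist. Apply Lemma 3.9 on each unit cube. It then suffices to compute
$$G(\boldsymbol x)=\sum_{\boldsymbol b\in[B]^d}\sum_{\boldsymbol j\in[D]^d}c_{\boldsymbol b,\boldsymbol j}\,\mathbf 1\big[\lfloor\boldsymbol x\rfloor=\boldsymbol b\big]\,2^{\boldsymbol j\cdot(\boldsymbol x-\lfloor\boldsymbol x\rfloor)}.\tag{6}$$
Treating the two signs separately, we may assume that all coefficients are nonnegative.

Each term of (6) is a product of functions of single binary digits of the integers $2^nx_i$. So it takes $d$ word operations of length $O(n)$. If $w\ge(BD)^{2d}$, compute all terms in parallel, with $v=\lfloor\sqrt w\rfloor$ in Lemma 3.2. If $T\ge n(BD)^d$ or $n$ is bounded, compute them one after another. Both methods cost $O(w,M,T)$. We may therefore assume that $n$ is large and $wT\le n^{O(1)}$, so that Lemma 3.7 applies.

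*Splitting the index.* Let $S=wT/M$, and let $Q\ge1$ be the least power of two with $SM^2Q\ge(BD)^d$. By (5),
$$Q=O\big(T\log(2w)/n\big).\tag{7}$$
Write $(\boldsymbol b,\boldsymbol j)$ in binary and add dummy digits to reach $\log(SM^2Q)$ digits. Set a coefficient to zero unless its dummy digits vanish. Divide the digit positions into $\mu$ groups that index the factors of Lemma 3.7, and one more group that indexes $[Q]$. Then
$$G=\sum_{q\in[Q]}\psi_{0,q}\sum_{\boldsymbol\omega}c_{\boldsymbol\omega,q}\,\psi_{1,\omega_1}\cdots\psi_{\mu,\omega_\mu}.$$
Here each $\psi$ is the part of the indicator and of the exponential in (6) that belongs to its group. It takes values in $\{0\}\cup[1,2^{dD}]$, and multiplication by it takes $d$ word operations of length $O(n)$.

*Rounding.* For an integer $\nu\ge n$, put
$$Z_q=\sum_{\boldsymbol\omega}\lfloor2^\nu c_{\boldsymbol\omega,q}\rfloor\prod_{i=1}^\mu\lfloor2^\nu\psi_{i,\omega_i}\rfloor.$$
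The coefficients are rounded with absolute error at most $2^{-\nu}$, and the $\psi$'s with relative error at most $2^{-\nu}$. At each $\boldsymbol x$ at most $D^d$ terms are nonzero, and their coefficients sum to at most $2^{O(n)}$. Hence
$$\Big|G-2^{-(\mu+1)\nu}\sum_q\psi_{0,q}Z_q\Big|\le2^{dD-\nu}\big(D^d+\mu2^{O(n)}\big)\le2^{-n}$$
for a suitable $\nu=O(n)$. The $Z_q$ are then integers of a common length $\ell=O(n)$.

*Packing.* The integer $Z=\sum_q2^{\ell q}Z_q$ is a form as in Lemma 3.7. Its factors have entries $\lfloor2^\nu\psi_{i,\omega_i}\rfloor$, and its coefficients are $\sum_q2^{\ell q}\lfloor2^\nu c_{\boldsymbol\omega,q}\rfloor$. Compute $\widetilde Z$ with $|\widetilde Z-Z|<1/2$, so that $\lfloor\widetilde Z+1/2\rfloor=Z$.

Peel $Z_{Q-1},\dots,Z_0$ from $\widetilde Z+1/2$, multiply each by $\psi_{0,q}$, and accumulate. These are $O(Q)$ word operations of length $O(n)$. Since $\log2w=O(\log n)$, they take $O(Qn/\log2w)$ steps, which is $O(T)$ by (7). ∎

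*Proof of Theorem 3.8.* By Cauchy's estimate, the functions in $\mathcal A_\varrho$ are uniformly Lipschitz on the cube. Under the hypotheses of Lemma 3.10 with $B=1$, Lemma 3.3 therefore gives a program with uniform error $O(2^{-n})$. Its cost is at most $(Aw,AM,AT)$ for an integer constant $A$.

Assume $WH,KH\ge32A^2$ and set
$$M=\Big\lfloor\frac{WH}{32A^2}\Big\rfloor,\qquad T=\Big\lfloor\frac{KH}{4A^2}\Big\rfloor,\qquad w=\min\{W,M\}.\tag{8}$$
Then $w\le M\le wT$, and $w\asymp W$, $M\asymp WH$, $T\asymp KH$. In particular,
$$wMT^2\log2w\asymp W^2K^2H^3\log2W.$$
So (5) holds for $n=\lfloor c\min\{R_{d+1},(WKH)^{1-\eta}\}\rfloor$ with $c$ small. By Lemma 3.1 the program is a network in $\mathcal N_{W,K,H}$. If $n=0$, the zero network suffices. ∎

### 3.4. Approximation of Analytic Functions in $L^2(\mathbb R^d,\gamma_d)$

**Theorem 3.11 (Main Result 2).** *Let $d\ge1$, $\varrho>0$ and $0<\eta<1$. There are $c,C>0$ such that, whenever $WH\ge C$ and $KH\ge C$,*
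$$E_{\rm Gauss}\le C\,2^{-c\min\{R_{2d+1},\,(WKH)^{1-\eta}\}}.$$
*In particular, $E_{\rm Gauss}\le C\,2^{-cR_{2d+1}}$ for $d\ge2$.*

At depth and height $O(N)$, this improves the error $2^{-c\sqrt N}$ of [1] to $2^{-N}$, with a smaller width. We avoid Hermite expansions by dividing out the Gaussian growth.

*Proof.* For $f\in\mathcal G_\varrho$, put $g(\boldsymbol z)=f(\boldsymbol z)\exp(-\sum_iz_i^2/4)$. On the strip, $|g(\boldsymbol x+\mathrm i\boldsymbol y)|\le Ce^{-\varrho|\boldsymbol x|_1/2}$. Let $n\ge2$, let $B\in(n/2,n]$ be a power of two, and assume the hypotheses of Lemma 3.10. We apply that lemma and Lemma 3.3 on the translated cube $[-B/2,B/2]^d$.

Lemma 3.10 computes $g$ on the grid with error $O(2^{-n})$. At a grid point, $4^n|\boldsymbol x|^2$ is an integer of length $O(n)$, obtained by $d$ word operations. One more word operation multiplies the computed value by $e^{|\boldsymbol x|^2/4}$.

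The function $g$ is Lipschitz, and $|\boldsymbol x|^2$ has Lipschitz constant $O(n)$ on the cube. So Lemma 3.3 gives a program $\Phi$ of cost $O(w,M,T)$ with
$$\big|\Phi(\boldsymbol x)e^{-|\bar{\boldsymbol x}|^2/4}-g(\bar{\boldsymbol x})\big|\le Cn2^{-n}\qquad(\boldsymbol x\in\mathbb R^d).$$
The cube thus contributes at most $Cn^24^{-n}B^d$ to $\|f-\Phi\|_{L^2(\gamma_d)}^2$.

Outside the cube, the integral of $f^2$ against $\gamma_d$ is at most $Ce^{-cn}$. There $|\bar{\boldsymbol x}|_1\ge B/2$, so $|\Phi(\boldsymbol x)|\le Ce^{-cn}e^{|\bar{\boldsymbol x}|^2/4}$. Moreover,
$$\int_{\mathbb R^d}e^{(|\bar{\boldsymbol x}|^2-|\boldsymbol x|^2)/2}\,d\boldsymbol x\le(B+3)^d.$$
Altogether $\|f-\Phi\|_{L^2(\gamma_d)}\le C2^{-c'n}$.

Choose $w,M,T$ by (8), with the constant $A$ of the present program. Since $B^dn^{d+1}\le n^{2d+1}$, condition (5) holds for $n=\lfloor c\min\{R_{2d+1},(WKH)^{1-\eta}\}\rfloor$ with $c$ small. Lemma 3.1 completes the proof. If $n<2$, the zero network suffices. ∎

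## 4. Optimality of the Approximation Rates

Put $\Lambda=\min\{W,\log(2WKH)\}$, so that $\Lambda\ge\log2W$, and let
$$R_\kappa^*=\min\left\{KH\log2W,\ (W^2K^2H^3\Lambda)^{1/\kappa}\right\}.$$

**Theorem 4.1 (Main Result 3).** *For all $d\ge1$ and $\varrho>0$ there is $C$ such that, for all $W,K,H\ge1$,*
$$E_{\rm cube}\ge2^{-CR^*_{d+1}},\qquad E_{\rm Gauss}\ge2^{-CR^*_{2d+1}}.$$

We always have $R_\kappa\le R^*_\kappa\le R_\kappa(\log2WKH)^{1/\kappa}$. Combining the three theorems gives the following.

**Corollary 4.2.** *Let $(E,\kappa)=(E_{\rm cube},d+1)$ with $d\ge3$, or $(E,\kappa)=(E_{\rm Gauss},2d+1)$ with $d\ge2$.*

1. *Fix $\varepsilon>0$. If $WH$ and $KH$ exceed a constant, and $W\le1/\varepsilon$ or $W\ge(KH)^\varepsilon$, then $\log(1/E)\asymp R_\kappa$, with constants also depending on $\varepsilon$.*
2. *For $a,b,h\ge0$, error $2^{-N}$ is attainable with width $O(N^a)$, depth $O(N^b)$ and height $O(N^h)$ if and only if*
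$$b+h\ge1\qquad\text{and}\qquad2a+2b+3h\ge\kappa.$$
3. *The least number of neurons that guarantees error $2^{-N}$ is of order $N^{\kappa/3}$, and this order is attained with $W=K=1$. With $H=1$ one needs $WK\ge cN^{\kappa/2}/\sqrt{\log N}$.*

*Proof.* In part 1, $\Lambda\asymp\log2W$. Part 2 follows by substitution. For part 3, note that every 3D network with $U$ neurons belongs to $\mathcal N_{1,1,U}$, by listing its neurons in order. ∎

The proof of Theorem 4.1 rests on two lemmas. The first counts linear pieces, as in [2, 5, 7]. The second counts sign vectors, following [13, 14, 15].

**Lemma 4.3.** *Both $E_{\rm cube}$ and $E_{\rm Gauss}$ are at least $2^{-CKH\log2W}$.*

*Proof.* Restrict the network to a line. On an interval where all earlier neurons are affine, a floor creates at most $W$ breakpoints. So each unit segment parallel to the first axis contains an interval of length $\delta=(W+1)^{-KH}$ on which the network is affine.

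Both classes contain a small positive multiple of $x_1^2$. On such an interval, its distance from the affine functions is at least $c\delta^2$ in $L^\infty$ and at least $c\delta^{5/2}$ in $L^2$. For the Gaussian bound, integrate over the segments in $[0,1]^d$. ∎

**Lemma 4.4.** *Let $1\le q=O(KH\log2W)$. Fix at most $(3q^2)^d$ points $\boldsymbol x$, each with $2^{O(q)}$ real thresholds $t$. As $\Phi$ ranges over $\mathcal N_{W,K,H}$, the numbers $\Phi(\boldsymbol x)-t$ take at most $2^{O(W^2K^2H^3\Lambda)}$ sign vectors.*

*Proof.* We use Warren's bound in the following form [15, Corollary 2.1]: $s$ polynomials of degree at most $k\ge1$ in $P$ real variables take at most $(22ks)^P$ sign vectors in $\{-,0,+\}^s$.

Put $L=KH$ and $U=WL$. The network has $P=O(W^2KH^2)$ parameters. Let $z$ be the number of points, so that $\log z=O(\log2U)$. Once the activation pattern at a point is fixed, all pre-activations and the output there are polynomials of degree at most $L+1$ in the parameters.

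List these polynomials for all points, all $2^U$ patterns and all thresholds. Their signs determine the sign vector in question. So the logarithm of the count is $O(P(U+q))$.

Alternatively, fix the activation patterns one floor at a time. Each floor splits each existing class of parameters into at most $(22(L+1)zW)^P$ classes. The thresholds split each final class into at most $(22(L+1)z2^{O(q)})^P$ classes. So the logarithm of the count is also $O(P(L\log2U+q))$.

Since $q=O(L\Lambda)$, the smaller of the two bounds is $O(PL\Lambda)$. ∎

*Proof of Theorem 4.1.* In each case we find a constant $a'$ such that, for every integer $q\ge1$, the inequality $E<2^{-a'q}$ implies $q=O(R^*_\kappa)$. Since $R^*_\kappa\ge1$, taking $q$ just above this bound proves the theorem. Lemma 4.3 already gives $q=O(KH\log2W)$. It remains to exhibit $2^{q^\kappa}$ sign vectors in Lemma 4.4.

*The cube.* On the $\varrho$-neighbourhood of $[0,1]$, the Lagrange basis polynomials of the nodes $1/q,\dots,q/q$ are bounded by
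$$\frac{(1+\varrho)^{q-1}q^{q-1}}{(i-1)!\,(q-i)!}\le\big(2e(1+\varrho)\big)^q.$$
Hence, for a large constant $a$, any real data of modulus at most $2^{-aq}$ on the $q^d$ points of the product grid are interpolated by a function in $\mathcal A_\varrho$.

Put $\Delta=2^{-(a+1)q}$ and let each datum range over $\Delta\cdot[2^q]$. This gives $2^{q^{d+1}}$ functions. If $E_{\rm cube}<\Delta/2$, their approximants have distinct sign vectors for the thresholds $(k+\frac12)\Delta$, $k\in[2^q]$. So $a'=a+2$ works.

*The Gaussian space.* Fix an integer $k\ge\varrho^2/2$ and put $h(\boldsymbol z)=\prod_i\cosh(z_i/\varrho)^{-k}$. Then $|h(\boldsymbol x+\mathrm i\boldsymbol y)|\le Ce^{-\varrho|\boldsymbol x|_1/2}$ on the strip, and $h\ge e^{-Cq}$ on $[0,q]^d$.

Let $Z=2q^2+1$ and $X=(q/Z)[Z]^d$. Any real data on $X$ are interpolated by a unique real trigonometric polynomial $p$ of period $q$ and degree at most $q^2$ in each variable. If the data have modulus at most $2^{-aq}$, then so do the Fourier coefficients, and
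$$|p|\le Z^d2^{-aq}e^{2\pi d\varrho q}$$
on the strip. For large $a$ it follows that $|p|\le1$ and that $f_p=e^{\sum_iz_i^2/4}\,h\,p$ belongs to $\mathcal G_\varrho$.

Again put $\Delta=2^{-(a+1)q}$ and let the data range over $\Delta\cdot[2^q]$. This gives $2^{qZ^d}$ polynomials. By the discrete Parseval identity, the sum of squares of such a trigonometric polynomial over $X+\boldsymbol\xi$ does not depend on $\boldsymbol\xi$. Applied to differences, this shows that any two of them differ by at least $\Delta'=\Delta Z^{-d/2}$ somewhere on every translate of $X$.

Suppose $\|f_p-\Phi_p\|_{L^2(\gamma_d)}<2^{-a'q}$ for all $p$, and put $\Psi_p=\Phi_pe^{-|\boldsymbol x|^2/4}/h$. The mean of $\sum_{X+\boldsymbol\xi}|\Psi_p-p|^2$ over $\boldsymbol\xi\in[0,q/Z)^d$ equals
$$(Z/q)^d\,\|\Psi_p-p\|^2_{L^2([0,q]^d)}\le e^{Cq}2^{-2a'q}.$$
For large $a'$ this is at most $\Delta'^2/18$. By Markov's inequality and Fubini's theorem, there is one $\boldsymbol\xi$ such that $|\Psi_p-p|\le\Delta'/3$ on $X+\boldsymbol\xi$ for at least half of the $p$.

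On $X+\boldsymbol\xi$, these $\Psi_p$ are bounded by $2$, and any two of them differ somewhere by at least $\Delta'/3$. They are therefore distinguished by the $2^{O(q)}$ multiples of $\Delta'/4$ in $[-2,2]$. Multiplying these thresholds by $h(\boldsymbol x)e^{|\boldsymbol x|^2/4}$ gives at least $2^{qZ^d-1}\ge2^{q^{2d+1}}$ sign vectors for the $\Phi_p$. ∎

## 5. Conclusion

We have shown that the approximation of analytic functions by height-augmented ReLU networks is governed by $W^2K^2H^3\log2W$, up to the limit $KH\log2W$ imposed by the number of linear pieces. Height is therefore strictly more valuable than width or depth.

Two gaps remain. For $d\le2$ on the cube, and for $d=1$ in the Gaussian space, our upper bound loses an arbitrarily small power of the rate for some thin shapes. When $1\ll\log W\ll\log KH$, the two bounds on $\log(1/E)$ may differ by the factor $(\Lambda/\log2W)^{1/\kappa}$. The analogous logarithmic gap is open even for ordinary networks and finitely smooth functions [12].
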